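# A Short Proof of the Entropy Bound for Linear Mode Connectivity after Re-basin

Claude

*Autonomous unpublished manuscript*

## Abstract

Two networks with independent, identically distributed neurons can be aligned by permuting their hidden units. The main theorem of *Unveiling Linear Mode Connectivity of Re-basin from Neuron Distribution Perspective* bounds the interpolation error after alignment by a polynomial in the widths times the exponential of the neuron entropy. Its proof combines layerwise concentration estimates with deep limit theorems for random Euclidean matching. We give an elementary, self-contained proof with explicit constants. A second-moment inequality lets us match each layer separately, and one geometric series bounds the cost of each matching. We also specify the dependence on the widths and densities that the original statement leaves implicit, and show by examples that it cannot be dropped.

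## 1 Introduction

Linear mode connectivity (LMC) concerns the behavior of a network on the segment between two parameter vectors. Re-basin methods improve this behavior by first permuting the neurons of one endpoint (Entezari et al., 2021; Ainsworth et al., 2022). Anonymous (n.d.), called the *source paper* below, relates the result to the distribution of the neurons. Its Theorem 3.3 can be summarized as follows.

**The entropy bound (informal):** If the neurons of layer $i$ are i.i.d. with density $\rho_i$, then the interpolation error after re-basin is $\tilde O\big(f(n_1,\dots,n_{L-1})\max_i e^{c\tilde H(\rho_i)}\big)$. Here $f$ is a polynomial in the widths and $\tilde H$ is the entropy per coordinate.

The original argument uses Hoeffding's inequality in each layer, a limit theorem and a concentration inequality for matchings of uniform points, and the theorem of Goldman & Trevisan (2022) for non-uniform points. The last of these relies on subadditivity, Whitney decompositions and PDE estimates. This raises two questions:

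1. How much of this machinery does the entropy bound need?
2. Permuting one layer also permutes the columns of the next, which can change the law of its rows. Why may the layers still be matched separately?

Our contributions are as follows:

1. We prove the entropy bound, with $c=1$, without any concentration inequality or cited matching theorem. The whole proof is Appendix C.
2. We answer the second question, which the original proof passes over. A vector with i.i.d. coordinates has its largest second moment in the all-ones direction, and permutations fix that direction.
3. We make the statement precise. This includes two corrections to the source paper's matching lemma, both of which we prove necessary.

## 2 Background

### 2.1 Definitions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. A network has parameters $\theta=(W_1,\dots,W_L)$ with $W_i\in\mathbb R^{n_i\times n_{i-1}}$, and computes
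$$z_0=x,\qquad h_i=W_iz_{i-1},\qquad z_i=\sigma(h_i),\qquad f_\theta(x)=h_L .$$
As in the source paper's proof, $\sigma$ acts coordinatewise, is 1-Lipschitz and vanishes at $0$. Remark C.2 covers every other Lipschitz activation.

Throughout, the layers are independent and the rows of $W_i$ are i.i.d. with $\mathbb E\|w\|^2=b_i^2\in(0,\infty)$. For centered rows, which the original proof assumes, $b_i^2$ is the total variance used there. We allow the coordinates of a row to be dependent and to have different laws. The second network $\theta'$ is an independent copy of $\theta$, and its quantities carry primes.

**Definition 2.1 (Neuron Entropies)** For a density $\rho$ on $\mathbb R^d$, let $\tilde H(\rho)=-\frac1d\int\rho\log\rho$. For $d>2$, let
$$I(\rho)=\int\rho^{1-2/d},\qquad \kappa(\rho)=I(\rho)^{1/2}e^{-\tilde H(\rho)} .$$

The factor $\kappa$ is invariant under dilations and equals $1$ for every uniform density. It is discussed in Appendix A.

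### 2.2 Preliminary of Re-basin

For each hidden layer $1\le i<L$, let $P_i$ be a permutation matrix minimizing $\|W_i-PW_i'\|$, with ties broken by a fixed rule. Put
$$D_i=\|W_i-P_iW_i'\|_{L^2}.$$
These are the layerwise matching problems of the source paper. Note that $P_i$ depends only on layer $i$, and in particular not on the input.

With $P_0$ and $P_L$ the identity, the aligned network $\hat\theta$ has weights $\hat W_i=P_iW_i'P_{i-1}^T$. Its pre-activations are $\hat h_i=P_ih_i'$, so $f_{\hat\theta}=f_{\theta'}$. The quantity to be bounded is
$$G(x)=\sup_{\alpha\in[0,1]}\big\|f_{\alpha\theta+(1-\alpha)\hat\theta}(x)-\alpha f_\theta(x)-(1-\alpha)f_{\theta'}(x)\big\| .$$

## 3 Theoretical Results

We first bound $G$ by the matching costs, then bound those costs, and finally combine the two estimates.

**Theorem 3.1 (From Matching Costs to Connectivity)** *If $\|x\|\le b_x$, then*
$$\|G(x)\|_{L^2}\le 2^Lb_x\Big(\prod_{j=1}^L\sqrt{n_j}\,b_j\Big)\sum_{i=1}^{L-1}\frac{D_i}{\sqrt{n_i}\,b_i}. \tag{1}$$

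The proof is in subsection C.1. Up to constants and logarithms, (1) is the solution of the source paper's recursion (5) at the output layer, with root mean square costs in place of mean costs.

**Lemma 3.2 (From Entropy to Matching Costs)** *Let $d\ge5$, and let $\rho$ be a density on $\mathbb R^d$ supported in a cube of side $R$. Let $W,W'$ be independent matrices, each with $n$ i.i.d. rows of density $\rho$, and put $D^2=\mathbb E\min_P\|W-PW'\|^2$. Then*
$$D^2\le 80\,dR^2\,n^{1-2/d}\quad\text{for all }n,\qquad\qquad \limsup_{n\to\infty}\frac{D^2}{n^{1-2/d}}\le 20\,d\,I(\rho). \tag{2}$$

The proof is in subsection C.2. The source paper asks for a Hölder continuous density on a bounded set in large dimension. Here no continuity is needed, and "large" means $d\ge5$.

**Theorem 3.3 (The Entropy Bound)** *Suppose the rows of each hidden layer have a density $\rho_i$ of finite entropy. Let $\|x\|\le b_x$ and $0<\delta<1$. With probability at least $1-\delta$,*
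$$G(x)\le\frac{2^Lb_x}{\sqrt\delta}\Big(\prod_{j=1}^L\sqrt{n_j}\,b_j\Big)\sum_{i=1}^{L-1}\frac{\gamma_i}{b_i}\,e^{\tilde H(\rho_i)} . \tag{3}$$
*For each layer, with $d=n_{i-1}$, any applicable choice of $\gamma_i$ below may be used.*

*(a) If $d\ge5$, $\rho_i$ has bounded support and $n_i$ exceeds a threshold $N(\rho_i)$, take*
$$\gamma_i=5\,\kappa(\rho_i)\sqrt d\;n_i^{-1/d}.$$

*(b) If $d\ge5$ and $\rho_i$ is bounded and supported in a cube of side $R_i$, take, for every $n_i$,*
$$\gamma_i=9\,R_i\|\rho_i\|_\infty^{1/d}\sqrt d\;n_i^{-1/d}.$$

*(c) For any $d$ and any $\rho_i$, if $n_i\ge2b_i^2e^{-2\tilde H(\rho_i)}$, take $\gamma_i=\sqrt{n_i}$.*

*In particular, once each $n_i$ exceeds a threshold depending only on $\rho_i$, with probability at least $1-\delta$,*
$$G(x)\le C\,f(n_1,\dots,n_{L-1})\,\max_{i<L} e^{\tilde H(\rho_i)}, \tag{4}$$
*where $f=n_1\cdots n_{L-1}$ and $C$ depends only on $L,\delta,n_L,b_x,b_1,\dots,b_L$. Under the hypotheses of (a), $f$ may be replaced by $\sqrt f$.*

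The proof is in subsection C.3. Inequality (4) is the source paper's Theorem 3.3, with Shannon entropy and $c=1$. An unspecified polynomial leaves much slack, so the substance lies in the explicit rates (a) and (b).

The width condition is implicit in the original proof, which uses a limit as $n_i\to\infty$. Proposition B.2 shows that it is necessary for (4). Part (b) removes it by allowing a constant that depends on the shape of the density. The version with discretized entropy is derived in Appendix A.

**Remark 3.4** Our Lemma 3.2 differs from the source paper's Lemma 3.2 in two ways.

- That lemma states the rate $D\lesssim n^{1/2-2/d}$. Its own equations (20) and (37) give $n^{1/2-1/d}$, as we do.
- Its proof replaces a Rényi entropy by the Shannon entropy, which amounts to setting $\kappa=1$.

Proposition B.1 shows that the printed exponent is false and that $\kappa$ cannot be replaced by a constant independent of $\rho$. Neither correction affects (4).

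## 4 Analysis in Practice

### 4.1 Entropy at Initialization

Suppose the entries of a layer are independent and uniform on an interval of length $R$, and $d\ge5$. Then $e^{\tilde H}=R$ and $R\|\rho\|_\infty^{1/d}=1$. Part (b) gives $\gamma_i=9\sqrt d\,n_i^{-1/d}$ at every width.

For independent $\mathcal N(0,\tau^2)$ entries, $b_i^2=d\tau^2$ and $e^{2\tilde H}=2\pi e\tau^2$. Part (c) applies as soon as $n_i\ge n_{i-1}/(\pi e)$. The source paper's matching lemma does not cover this case, since the support is unbounded.

### 4.2 From Outputs to Loss Barriers

Let the loss be convex and $\Lambda$-Lipschitz in the prediction, and let $\mathcal L$ be its average over fixed inputs $x_1,\dots,x_m$ of norm at most $b_x$. Then
$$\sup_\alpha\big[\mathcal L(\alpha\theta+(1-\alpha)\hat\theta)-\alpha\mathcal L(\theta)-(1-\alpha)\mathcal L(\theta')\big]\le\frac\Lambda m\sum_{k=1}^mG(x_k).$$
The same permutations serve all inputs, and the average of the $G(x_k)$ obeys (1) by Minkowski's inequality. Hence (3) and (4), multiplied by $\Lambda$, also bound the loss barrier, with no dependence on $m$.

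## 5 Related Work

**Linear Mode Connectivity** Entezari et al. (2021) proved connectivity modulo permutation for two-layer networks at initialization. Ainsworth et al. (2022) developed practical alignment algorithms. The closest work to ours is the source paper, from which we take the statement, the reduction to matching, and the two quantities propagated through the layers. Ferbach et al. (2024) combine Wasserstein rates with a clustering of neurons and choose the permutations recursively. They obtain vanishing barriers for sufficiently wide Gaussian networks, a different conclusion that the entropy bound does not imply.

**Random Bipartite Matching** Matching through nested partitions is a classical idea (Dudley, 1969; Ajtai et al., 1984), and both estimates in (2) are known up to their constants. The first corresponds to Proposition 1 of Dereich et al. (2013), whose proof also uses the function $\min(t,\sqrt t)$. The second corresponds to results of Barthe & Bordenave (2013), Dereich et al. (2013) and Goldman & Trevisan (2022). Those proofs establish a limit for uniform points, as Boutet de Monvel & Martin (2002) did, and then transfer it to general densities. We avoid both stages by anchoring the grids at scale $n^{-1/d}$ and passing to the limit term by term. This gives up their sharper constant, which the entropy bound does not use.

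## 6 Discussion and Future Work

The entropy bound follows from second moments and one explicit matching. Our dependence on the confidence level is $\delta^{-1/2}$. The source paper leaves this dependence unspecified, though its Hoeffding step is logarithmic in $1/\delta$ under the additional assumption of independent bounded coordinates.

Like the original, the bound contains a product of layer norms and need not be small. It does not show that lowering the entropy lowers the actual barrier. It would be useful to obtain such a comparison, and to treat the dependent layers produced by training.

## References

S. K. Ainsworth, J. Hayase, and S. Srinivasa. Git re-basin: Merging models modulo permutation symmetries. arXiv:2209.04836, 2022.

M. Ajtai, J. Komlós, and G. Tusnády. On optimal matchings. *Combinatorica*, 4:259–264, 1984.

Anonymous. Unveiling linear mode connectivity of re-basin from neuron distribution perspective. Manuscript under double-blind review, n.d.

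F. Barthe and C. Bordenave. Combinatorial optimization over two random point sets. *Séminaire de Probabilités XLV*, pp. 483–535, 2013.

J. H. Boutet de Monvel and O. C. Martin. Almost sure convergence of the minimum bipartite matching functional in Euclidean space. *Combinatorica*, 22:523–530, 2002.

S. Dereich, M. Scheutzow, and R. Schottstedt. Constructive quantization: Approximation by empirical measures. *Ann. Inst. H. Poincaré Probab. Statist.*, 49, 2013. arXiv:1108.5346.

R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 40:40–50, 1969.

R. Entezari, H. Sedghi, O. Saukh, and B. Neyshabur. The role of permutation invariance in linear mode connectivity of neural networks. arXiv:2110.06296, 2021.

D. Ferbach, B. Goujaud, G. Gidel, and A. Dieuleveut. Proving linear mode connectivity of neural networks via optimal transport. *AISTATS*, 2024. arXiv:2310.19103.

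M. Goldman and D. Trevisan. Optimal transport methods for combinatorial optimization over two random point sets. arXiv:2209.14615, 2022.

# Appendix

- Appendix A compares the notions of entropy.
- Appendix B shows that the qualifications in Section 3 are necessary.
- Appendix C proves the results of Section 3. It uses nothing from Appendices A and B.

## A Explanations of the Entropies

**Rényi entropy.** The number $\frac12\log I(\rho)$ is the Rényi entropy of order $1-2/d$ per coordinate. Thus $\log\kappa$ is its excess over the Shannon entropy, and $\kappa\ge1$ by Jensen's inequality. If $0<m\le\rho\le M$ wherever $\rho>0$, then $I^{1/2}\le m^{-1/d}$ and $e^{\tilde H}\ge M^{-1/d}$, so $\kappa\le(M/m)^{1/d}$. For such densities the source paper's approximation $\kappa\approx1$ is valid when $\log(M/m)=o(d)$.

**Discretized entropy.** The source paper also uses the entropy $H_\Delta=d\tilde H_\Delta$ of the masses that $\rho$ gives to a grid of mesh $\Delta$. Jensen's inequality on each cell gives $e^{\tilde H}\le\Delta e^{\tilde H_\Delta}$, so (3) and (4) transfer to $\tilde H_\Delta$ with an extra factor $\Delta$. For $\tilde H_\Delta$, a bound of the form (4) even holds at all widths. This follows from (1), because $\tilde H_\Delta\ge0$ and $D_i\le\sqrt{2n_i}\,b_i$.

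## B Other Theoretical Results

**Proposition B.1 (Sharpness of the Matching Bound)** *In Lemma 3.2,*
$$\liminf_{n\to\infty} \frac{D^2}{n^{1-2/d}}\ge \frac{d\,I(\rho)}{50}.$$

**Proof** We use the standard nearest-neighbor argument. Let $\omega_d$ be the volume of the unit ball and let $y$ be a Lebesgue point with $\rho(y)>0$. By a union bound, the ball around $y$ of radius $(2n\omega_d\rho(y))^{-1/d}$ contains a row of $W'$ with probability at most $\frac12+o(1)$. Each row of $W$ pays at least its squared distance to the nearest row of $W'$. By Fatou's lemma, the lower limit is therefore at least $\frac12(2\omega_d)^{-2/d}I(\rho)$. Now use $\omega_d^{2/d}\le2\pi e/d$ and $d\ge5$. ∎

For an example, spread mass $\frac12$ uniformly on each of two separated cubes of sides $1$ and $\eta$. Then $I\ge\frac12$, while $\tilde H=\frac1d\log2+\frac12\log\eta\to-\infty$ as $\eta\to0$. So no bound $D\le Cn^{1/2-1/d}e^{c\tilde H}$ holds with $C$ and $c>0$ independent of $\rho$, even asymptotically.

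**Proposition B.2 (A Width Condition Is Necessary)** *Let $L=2$, $n_2=1$, $\sigma=\mathrm{ReLU}$ and $x=(1,0,\dots,0)$. Fix $n_0$ and $n_1=n$. There are piecewise constant, compactly supported densities with $b_1=b_2=1$ and both entropies arbitrarily negative for which the following holds. With probability at least $\frac14$, every choice of $P_1$ gives $G(x)\ge1/(4\sqrt n)$.*

**Proof** Draw each row as $\sqrt{1-\eta^2}\,\xi a+\eta\zeta$. Here $\xi$ is a fair sign, $\zeta$ is independent and uniform on a centered cube with $\mathbb E\|\zeta\|^2=1$, and $a=x$ in layer 1 and $a=\mathbf 1/\sqrt n$ in layer 2. Both entropies tend to $-\infty$ as $\eta\to0$.

With probability at least $\frac14$, the two networks have the same output sign but different numbers of positive hidden signs. Every permutation then pairs two opposite signs. At $\eta=0$ and $\alpha=\frac12$, pairs of equal signs contribute nothing to the error. Each opposite pair contributes $1/(2\sqrt n)$, all with the same sign. The claim follows for small $\eta$ by continuity, uniformly in the bounded noise. ∎

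## C Proofs

### C.1 Proof of Theorem 3.1

**Lemma C.1** *If $y\in\mathbb R^n$ has i.i.d. square-integrable coordinates and $w\in\mathbb R^n$ is fixed, then*
$$\mathbb E(w\cdot y)^2\le\|w\|^2\,\mathbb E(\mathbf 1\cdot y)^2/n .$$

**Proof** Let the coordinates have mean $\mu$ and variance $\nu$. The left side is $\nu\|w\|^2+\mu^2(w\cdot\mathbf 1)^2$, and the right side is $\nu\|w\|^2+\mu^2n\|w\|^2$. Apply Cauchy–Schwarz. ∎

We may assume $b_x>0$. Put
$$s_i=\sqrt{n_i}\,b_i=\|W_i\|_{L^2},\qquad S_i=b_xs_1\cdots s_i,\qquad \varepsilon=\sum_{i<L}D_i/s_i .$$
Since $\|z_i\|\le\|W_i\|\|z_{i-1}\|$ and the layers are independent, $\|z_i\|_{L^2}\le S_i$.

**Step 1: the endpoints.** For $1\le i<L$, let $v_i=h_i-\hat h_i$. With $y=z_{i-1}-z_{i-1}'$,
$$v_i=(W_i-P_iW_i')z_{i-1}+P_iW_i'y .$$
By independence, the first term has $L^2$ norm at most $D_iS_{i-1}$. The second vanishes for $i=1$.

For $i\ge2$, the coordinates of $y$ are i.i.d. given layers $1,\dots,i-2$ of both networks, and $W_i'$ is independent of all earlier layers. Applying Lemma C.1 conditionally to each row of $W_i'$ gives
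$$\|W_i'y\|_{L^2}\le s_i\,\|\mathbf 1\cdot y\|_{L^2}/\sqrt{n_{i-1}} .$$
Permuting $z'_{i-1}$ does not change the sum of its coordinates, so
$$|\mathbf 1\cdot y|=\big|\mathbf 1\cdot\big(\sigma(h_{i-1})-\sigma(\hat h_{i-1})\big)\big|\le\sqrt{n_{i-1}}\,\|v_{i-1}\| .$$
Hence $\|v_i\|_{L^2}\le D_iS_{i-1}+s_i\|v_{i-1}\|_{L^2}$, where $v_0=0$. Dividing by $S_i$ and summing yields
$$\|v_i\|_{L^2}\le\varepsilon S_i\qquad(i<L). \tag{5}$$

**Step 2: the segment.** Let $h_i^\alpha$ be the pre-activations of $\alpha\theta+(1-\alpha)\hat\theta$, and put
$$G_i=\sup_{\alpha\in[0,1]}\|h_i^\alpha-\alpha h_i-(1-\alpha)\hat h_i\| .$$
Then $G_1=0$ and $G_L=G(x)$. The vector in the definition of $G_{i+1}$ equals
$$\alpha W_{i+1}\big(\sigma(h_i^\alpha)-\sigma(h_i)\big)+(1-\alpha)\hat W_{i+1}\big(\sigma(h_i^\alpha)-\sigma(\hat h_i)\big).$$
We have $\|h_i^\alpha-h_i\|\le G_i+(1-\alpha)\|v_i\|$ and $\|h_i^\alpha-\hat h_i\|\le G_i+\alpha\|v_i\|$. Since $\|\hat W_{i+1}\|=\|W_{i+1}'\|$, it follows that
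$$G_{i+1}\le\big(\|W_{i+1}\|+\|W_{i+1}'\|\big)\big(G_i+\tfrac12\|v_i\|\big).$$
The second factor depends only on layers $1,\dots,i$, so the two factors are independent. By (5),
$$\frac{\|G_{i+1}\|_{L^2}}{S_{i+1}}\le2\,\frac{\|G_i\|_{L^2}}{S_i}+\varepsilon .$$
Thus $\|G_L\|_{L^2}\le2^L\varepsilon S_L$, which is (1). ∎

**Remark C.2** Let $\sigma$ be $K$-Lipschitz with $K\ge1$ and $\sigma(0)$ arbitrary. In the definitions of $s_i$ and $S_i$, replace $b_i$ by $K(1+b_i+|\sigma(0)|)$ and $b_x$ by $\max(1,b_x)$. Then $S_i\ge1$, and $\|z_i\|\le\sqrt{n_i}\,|\sigma(0)|+K\|h_i\|$ again gives $\|z_i\|_{L^2}\le S_i$. The new $s_i$ absorbs the factor $K$ in both steps. So (1), and with it (3), holds with these replacements.

### C.2 Proof of Lemma 3.2

For $a>0$ and $k\in\mathbb Z$, let $\psi_k(a)=\min\{1,(a2^{-k})^{d/2}\}$. Splitting the sum at $2^k=a$ and using $d\ge5$ gives
$$\sum_{k\in\mathbb Z}4^k\psi_k(a)\le\Big(\frac43+\frac1{1-2^{-1/2}}\Big)a^2\le5a^2. \tag{6}$$

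**The matching.** We may assume that $\rho$ vanishes outside $[0,R)^d$. Level $k\in\mathbb Z$ is the grid of half-open cubes of side $t_k=2^kn^{-1/d}$ with a vertex at the origin. These grids are nested. Start at a level so fine that no cube contains two of the $2n$ rows, which is almost surely possible. Move up one level at a time, and within each cube pair as many unmatched rows of $W$ and $W'$ as possible.

Let $N_Q,N_Q'$ count the rows of $W,W'$ in a cube $Q$. After level $k$, exactly $U_k=\sum_Q(N_Q-N_Q')_+$ rows of $W$ are unmatched, where the sum runs over the cubes of that level. In particular, $U_k=0$ if $t_k\ge R$. Level $k+1$ creates at most $U_k$ pairs, each of squared length at most $4dt_k^2$. With $u_k=\mathbb EU_k/n$, we obtain
$$D^2\le4d\,n^{1-2/d}\sum_{k\in\mathbb Z}4^ku_k. \tag{7}$$
Let $p_Q=\int_Q\rho$. Then $\mathbb E(N_Q-N_Q')_+$ is at most $\mathbb EN_Q=np_Q$. By symmetry it also equals $\frac12\mathbb E|N_Q-N_Q'|\le\frac12\sqrt{2np_Q}$. Therefore
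$$u_k\le\sum_Q\min\big\{p_Q,\sqrt{p_Q/n}\big\}=\int\min\Big\{\bar\rho,\sqrt{2^{-kd}\bar\rho}\Big\}, \tag{8}$$
where $\bar\rho$ is obtained by averaging $\rho$ over each cube of level $k$.

**The bound for all $n$.** If $t_k<R$, at most $(2R/t_k)^d$ cubes carry mass. Cauchy–Schwarz in the sum in (8), together with $u_k\le1$, gives $u_k\le\psi_k(2R)$. This also holds when $t_k\ge R$, since then $u_k=0$. Now (6) and (7) give the first estimate in (2).

**The limit.** Fix $k$ and let $n\to\infty$. Then $t_k\to0$, so $\bar\rho\to\rho$ in $L^1$. (This is clear for continuous compactly supported functions, and it extends by density because averaging is an $L^1$ contraction.) The map $r\mapsto\min\{r,\sqrt{2^{-kd}r}\}$ is 1-Lipschitz on $[0,\infty)$, so (8) gives
$$\limsup_n u_k\le\int\min\Big\{\rho,\sqrt{2^{-kd}\rho}\Big\}=\int_{\rho>0}\rho\,\psi_k(\rho^{-1/d}).$$
The terms $4^ku_k$ are dominated by the summable sequence $4^k\psi_k(2R)$, which does not depend on $n$. We may therefore take upper limits term by term. Using (6) once more,
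$$\limsup_n\sum_k4^ku_k\le\int_{\rho>0}\rho\sum_k4^k\psi_k(\rho^{-1/d})\le5I(\rho).$$
With (7), this is the second estimate in (2). ∎

### C.3 Proof of Theorem 3.3

In each of the three cases, $D_i\le\gamma_i\sqrt{n_i}\,e^{\tilde H(\rho_i)}$:

- In (a), use the second estimate in (2), together with $20<5^2$ and $I^{1/2}=\kappa e^{\tilde H}$.
- In (b), use the first estimate in (2), together with $80<9^2$ and $\|\rho_i\|_\infty^{1/d}e^{\tilde H(\rho_i)}\ge1$.
- In (c), use $D_i^2\le\mathbb E\|W_i-W_i'\|^2\le2n_ib_i^2\le n_i^2e^{2\tilde H(\rho_i)}$.

Substituting in (1) and applying Markov's inequality to $G(x)^2$ proves (3). Choice (c) has $\gamma_i\le\sqrt f$, which gives (4). In case (a), $\gamma_i\le1$ after enlarging $N(\rho_i)$, which gives (4) with $\sqrt f$ in place of $f$. ∎
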